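# Rectangular histograms beyond smoothness one in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurate a histogram with rectangular cells can be when its partition may depend on the data in any way. The density is bounded away from zero on $[0,1]^d$, depends on $k$ given variables, and has anisotropic Hölder smoothness. The loss is the squared $L_2$ distance. No rule for choosing a dyadic partition profits from smoothness beyond one. We show that rules with free split points do profit in two situations: when $k$ exceeds a very large absolute constant, and, for every $k$, when there are sufficiently many irrelevant variables. In these situations, for isotropic smoothness $s$, a tree structured histogram attains the minimax rate $n^{-2s/(2s+k)}$ if $s(k-2)<k$. If $s(k-2)>k$, no rectangular histogram attains it, in any dimension. We also find the anisotropic form of this threshold. The construction places the split points so that the sampling errors of the cell counts cancel.

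**Mathematics Subject Classifications:** 62G07, 60D05, 60K35
**Key Words:** data-dependent partitions, dyadic CART, irrelevant variables, random tilings, saturation.
**Short title:** Histograms beyond smoothness one

# 1 Introduction

A histogram is determined by its partition: on each cell it equals the relative frequency divided by the volume. Klemelä (2006) selects a dyadic partition by penalized least squares. He obtains minimax rates, up to a logarithm, over anisotropic classes whose smoothness is at most one in every direction. We study how far a better choice of rectangles can improve this result.

The usual calculation suggests that smoothness one is the limit. For a smooth density of $k$ variables, a fixed partition with $N$ cells has squared bias of order at least $N^{-2/k}$ and variance of order $N/n$. This gives the rate $n^{-2/(k+2)}$. We prove that this barrier holds for every data-dependent dyadic partition.

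For general rectangles the variance term can disappear. A split point can sometimes be placed so that it divides the observations in exactly the same proportion as the probability mass. We show that in high dimensions such splits can be repeated until the cells are almost as small as the sample allows. The remaining obstacle is that at most $n$ cells contain an observation. The barrier then moves from $n^{-2/(k+2)}$ to $n^{-2/k}$.

Klemelä (2006, Section 1) recommends spending no splits inside the support on directions in which the density is constant. For unrestricted partitions these directions turn out to be useful. Consider a twice differentiable density that depends on $x_1$ only. Every histogram that splits only $x_1$ has maximal risk of order at least $n^{-2/3}$. With enough irrelevant variables to split, a histogram attains $n^{-4/5}$.

The difficulty is that a split parallel to an axis has one free parameter and must satisfy one random equation. The equation often has no usable solution. Among polynomially many cells some will get stuck, unless the earlier splits were chosen to prevent this. We prove that they can be so chosen.

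The closest earlier work falls into three groups.

1. *Selection of partitions.* Dyadic CART is due to Donoho (1997). Akakpo (2012) obtains anisotropic minimax rates for densities without a logarithmic loss, and reaches higher smoothness by fitting polynomials on the cells. Xu, Ghosh and Tan (2026) study empirical risk minimizing trees over classes of anisotropic Besov type. Lugosi and Nobel (1996) prove consistency for general data-dependent partitions. None of these results takes a rectangular histogram past the rate for smoothness one.

2. *Saturation.* The rate $n^{-2/(k+2)}$ for fixed partitions is classical; see Scott (1992). Tan, Agarwal and Yu (2021) prove it as a lower bound for regression trees whose partition is independent of the observations being averaged. Our upper bounds show that the analogous statement for histograms fails without independence.

3. *Allocations and random tilings.* Hoffman, Holroyd and Peres (2006) and Holroyd and Martin (2015) allot equal volumes to random points, using cells that are not rectangles. Angel, Holroyd, Kozma, Wästlund and Winkler (2014) tile the square with dyadic rectangles that are available independently at random. We follow their general plan of counting witnesses to the failure of a tiling. Our rectangles have random endpoints and are dependent, so we need a different witness. We extract it by a multiscale argument of the kind familiar from percolation theory.

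Section 2 defines the estimators. Section 3 states and proves the rates. Two lemmas are proved in the Appendices.

# 2 Estimators

## 2.1 Histograms

Let $X^1,\dots,X^n$ be i.i.d. with density $f$ on $[0,1)^d$. A rectangle is a product of nonempty intervals $[a,b)$. We write $|R|$ for its volume, $\ell_l(R)$ for its side length in direction $l$, and $n_R$ for the number of observations in it. The histogram on a finite partition $\mathcal P$ into rectangles is

$$\hat f(x,\mathcal P)=\sum_{R\in\mathcal P}\frac{n_R}{n|R|}\,1_R(x).$$

**Collections of partitions.** We compare four collections.

- $\mathbb P_{rect}$ contains all finite partitions into rectangles.
- $\mathbb P_{tree}$ contains those obtained by repeatedly splitting a cell into $\{x_l<t\}$ and $\{x_l\ge t\}$.
- $\mathbb P_{dyad}$ contains the tree partitions in which every split is at a midpoint. These are the partitions of Klemelä (2006), with no bound on the depth.
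- $\mathbb P_{slab}$ contains the partitions that split only $x_1$.

## 2.2 Minimum distance histogram

**Definition 1** *Let $\tilde f$ be a pilot estimator. Enumerate the tree partitions with rational split points. Let $\hat{\mathcal P}$ be the first one for which $\|\hat f(\cdot,\mathcal P)-\tilde f\|_2$ is within $1/n$ of its infimum over the list. The minimum distance histogram is $\hat f_n=\hat f(\cdot,\hat{\mathcal P})$.*

Moving the split points of a tree slightly to the left changes no count. Thus the restriction to rational points does not change the infimum, and the triangle inequality gives

$$\|\hat f_n-f\|_2\le 2\|\tilde f-f\|_2+\inf_{\mathcal P\in\mathbb P_{tree}}\|\hat f(\cdot,\mathcal P)-f\|_2+n^{-1}.\tag{1}$$

The pilot may use the same observations as the histogram. Our task is to bound the infimum in (1).

# 3 Rates of convergence

Let $1\le k\le d$, $s=(s_1,\dots,s_k)\in(0,\infty)^k$, $L>0$, and $q_l=\lceil s_l\rceil-1$. Let $\mathcal F$ be the set of densities on $[0,1]^d$ that depend only on $x_1,\dots,x_k$, take values in $[1/2,2]$, and satisfy, for $l\le k$,

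$$\|\partial_l^if\|_\infty\le L\quad(1\le i\le q_l),\qquad |\partial_l^{q_l}f(x+he_l)-\partial_l^{q_l}f(x)|\le L|h|^{s_l-q_l}.$$

Put $\bar s_l=\min(s_l,1)$ and

$$\sigma=\Big(\sum_{l\le k}s_l^{-1}\Big)^{-1},\qquad \bar\sigma=\Big(\sum_{l\le k}\bar s_l^{-1}\Big)^{-1},\qquad r=\frac{\sigma}{2\sigma+1}.$$

The minimax squared $L_2$ risk over $\mathcal F$ is of order $n^{-2r}$. It is attained by a piecewise polynomial projection estimator on a regular anisotropic grid; see Barron, Birgé and Massart (1999) and Akakpo (2012). We take this estimator as the pilot. For a collection $\mathbb P$ define

$$\mathcal R_n(\mathbb P)=\inf_{\hat{\mathcal P}}\sup_{f\in\mathcal F}E_f\|\hat f(\cdot,\hat{\mathcal P})-f\|_2^2,$$

where the infimum is over all measurable rules with values in $\mathbb P$. Constants $c,C>0$ do not depend on $n$ or $f$, and all statements are for sufficiently large $n$.

**The results.**

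**Theorem 1** *For all $1\le k\le d$ and all $s$:*

1. $\mathcal R_n(\mathbb P_{rect})\ge c\,(n^{-2r}+n^{-2\bar\sigma})$.
2. $\mathcal R_n(\mathbb P_{dyad})\asymp n^{-2\bar\sigma/(2\bar\sigma+1)}$.
3. *If $k=1$ and $s_1\ge1$, then $\mathcal R_n(\mathbb P_{slab})\asymp n^{-2/3}$.*

**Theorem 2** *Let $\hat f_n$ be the minimum distance histogram.*

*(A) There is an absolute constant $k_0$ such that, for $d\ge k\ge k_0$ and all $s$,*

$$\sup_{f\in\mathcal F}E_f\|\hat f_n-f\|_2^2\le Cn^{-2r}+n^{-2\bar\sigma}\exp\{C(\log n)^{2/3}\}.$$

*(B) For all $k\ge1$, all $s$ and all $\eta>0$ there is $d_0(k,s,\eta)$ such that, for $d\ge d_0$,*

$$\sup_{f\in\mathcal F}E_f\|\hat f_n-f\|_2^2\le C\,(n^{-2r}+n^{-2\bar\sigma+\eta}).$$

**Remark 1** (The threshold.) Suppose that $r<\bar\sigma$. Then a tree structured histogram attains the minimax rate, with no logarithmic loss, if $k\ge k_0$ or if $d$ is large enough. If $r>\bar\sigma$, no rectangular histogram attains it. For isotropic smoothness, $r<\bar\sigma$ means $s(k-2)<k$. The next table gives the exponent of $1/n$ in the risk for isotropic $s\ge1$.

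| $k$ | dyadic partitions, any $d$ | rectangles, limit as $d\to\infty$ |
|---|---|---|
| $1$ | $2/3$ | $2s/(2s+1)$ |
| $2$ | $1/2$ | $2s/(2s+2)$ |
| $\ge3$ | $2/(k+2)$ | $\min\{2s/(2s+k),\,2/k\}$ |

For $k\ge k_0$ the last column is the exact exponent for every $d\ge k$.

**Remark 2** (Limitations.) The values of $k_0$ and $d_0$ given by the proof are enormous, and we claim no practical algorithm. Some condition on the dimension is necessary, by part 3 of Theorem 1 with $d=1$. We do not determine the best exponent for small $d\ge2$.

We write $F(A)=\int_Af$ and $\nu(A)=n_A-nF(A)$. The *Poisson model* replaces the sample by a Poisson process with intensity $nf$. Conditioning on the total number of points gives, for any event $E$,

$$P(E)\le e\sqrt n\,P_{Poisson}(E).\tag{2}$$

Probabilities are outer probabilities where necessary.

## 3.1 Proof of Theorem 1

Regular dyadic grids give the upper bounds in parts 2 and 3. For the lower bounds let $0<\epsilon<1$ and $f_\epsilon(x)=1+c_0\sum_{l\le k}h_l(x_l)$, where

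$$h_l(t)=t-\tfrac12\quad(s_l\ge1),\qquad h_l(t)=\epsilon\cos(2\pi\lceil\epsilon^{-1/s_l}\rceil t)\quad(s_l<1).$$

For a small $c_0$, independent of $\epsilon$, we have $f_\epsilon\in\mathcal F$. A rectangle of volume at least $\epsilon^{1/\bar\sigma}$ has $\ell_l\ge\epsilon^{1/\bar s_l}$ for some $l\le k$. The variance of $h_l$ on that side is at least $\epsilon^2/12$, and the variances of the summands add. Hence

$$\inf_{b\in\mathbf R}\int_R(f_\epsilon-b)^2\ge c\epsilon^2|R|\qquad\text{when }|R|\ge\epsilon^{1/\bar\sigma}.\tag{3}$$

**Part 1.** Take $\epsilon=(2n)^{-\bar\sigma}$. The occupied cells of volume less than $1/(2n)$ cover at most half of the cube. Every other cell either satisfies (3) or is empty, and on an empty cell the error is at least $1/2$. Thus the loss is at least $c\epsilon^2$ for every sample and every partition. The term $n^{-2r}$ is the minimax bound.

**Part 2.** Take $N=2^q\asymp n^{1/(2\bar\sigma+1)}$ and $\epsilon=N^{-\bar\sigma}$. Call a rectangle of volume $1/N$ *accurate* if $|\nu(R)|\le c_1\sqrt{n/N}$. The atoms of a Poisson law with mean $\mu$ are at most $C\mu^{-1/2}$. So for small $c_1$ a given rectangle is accurate with probability at most $(4d)^{-4}$ in the Poisson model.

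There are at most $d^N$ complete dyadic trees of depth $q$. The probability that one of them has $N/4$ accurate leaves is at most $d^N2^N(4d)^{-N}=2^{-N}$. By (2), with probability tending to one there is no such tree for the sample.

On this event consider any dyadic partition. If its cells of volume at least $1/N$ cover half of the cube, (3) gives a loss of at least $c\epsilon^2$. Otherwise its tree has at least $N/2$ nodes at depth $q$. These are leaves of one complete tree of depth $q$, so at least $N/4$ of them are not accurate. Each such node $R$ is a union of cells, and so

$$\int_R(\hat f-f)^2\ge\frac{\nu(R)^2}{n^2|R|}\ge\frac{c_1^2}{n}.\tag{4}$$

The loss is then at least $c_1^2N/(4n)\asymp\epsilon^2$.

**Part 3.** Take $f=1+c_0(x_1-1/2)$. Divide $[0,1)$ into blocks, each made of three intervals of length $h\asymp n^{-1/3}$. For one block consider the event that $\nu(\{u\le x_1<v\})>\sqrt{nh}$ for all $u$ in the first interval and all $v$ in the third. By Donsker's theorem its probability is bounded below, uniformly over the blocks.

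If the first or the third interval contains no split point, the loss on the block is at least $ch^3$. Otherwise, on this event, the first inequality in (4) gives a loss of at least $1/(3n)$ on the block. Summing over the blocks proves the claim. □

## 3.2 Proof of Theorem 2

Put $H=\lceil C_0(\log n)^{2/3}\rceil$, where $C_0$ is the absolute constant of Lemma 3 below. Step 1 deduces the theorem from the following proposition, and Steps 2–5 prove the proposition.

**Proposition 1** *Assume one of the following.*

*(A) $k=d\ge k_0$ and $\zeta=1/k$.*

*(B) $0<\zeta<1/\max(k,2)$, and $d$ is sufficiently large in terms of $k$ and $\zeta$.*

*Fix $\gamma>0$. Let $f\in\mathcal F$, and let $Q$ be a rectangle with $n|Q|\ge n^\gamma$ and $\sup_Qf\le(1+1/\log n)\inf_Qf$. With probability at least $1-n^{-3}$ there is a tree partition of $Q$ whose cells $R$ all satisfy*

$$\max_{l\le k}\frac{\ell_l(R)}{\ell_l(Q)}\le(n|Q|)^{-\zeta}e^{CH},\qquad\Big|\frac{n_R}{nF(R)}-1\Big|\le(n|Q|)^{-1/2}e^{CH}.\tag{5}$$

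**Step 1.** *(Reduction to the proposition.)* In part (A) we may discard the irrelevant variables, so that $d=k$. Take the regular grid with $\lceil n^{\bar\sigma/\bar s_l-\bar\sigma}e^H\rceil$ intervals in direction $l\le k$ and no other splits. Its cells $Q$ satisfy $n|Q|\asymp n^{k\bar\sigma}e^{-kH}$, and the oscillation of $f$ on them is $O(e^{-cH})$. Apply the proposition to each of these at most $n$ cells.

Since $k\zeta\le1$, the oscillation of $f$ on a resulting cell is at most

$$e^{CH}\sum_{l\le k}\big(n^{-\bar\sigma/\bar s_l+\bar\sigma(1-k\zeta)}\big)^{\bar s_l}\le k\,e^{CH}n^{-k\zeta\bar\sigma}.$$

Since $\zeta\le1/2$, the second bound in (5) is also at most $e^{CH}n^{-k\zeta\bar\sigma}$. On the exceptional event we use the trivial partition. Thus

$$E_f\inf_{\mathcal P\in\mathbb P_{tree}}\|\hat f(\cdot,\mathcal P)-f\|_2^2\le e^{CH}n^{-2k\zeta\bar\sigma}+n^{-2}.$$

Together with (1) this proves (A). For (B) with $k\ge2$, take $\zeta$ close to $1/k$. For $k=1$ and $s_1\ge1$, take $r<\zeta<1/2$. For $k=1$ and $s_1<1$, a regular partition already makes the left side $O(n^{-2r})$.

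**Step 2.** *(Moves and their geometry.)* We first choose a large integer $K\ge5$. It is absolute in case (A) and depends on $k,\zeta$ in case (B). We then take $d$ large, and finally $n$ large. The other parameters are as follows.

| | pool $D$ | $T$ | $T'$ | $m$ |
|---|---|---|---|---|
| (A) | $\{1,\dots,d\}$ | $\log d$ | $T$ | $0$ |
| (B), $k\ge2$ | $\{k+1,\dots,d\}$ | $16$ | $T+\log 4K$ | $\lceil\log d\rceil$ |
| (B), $k=1$ | $\{2,\dots,d\}$ | $16+\log K$ | $T+\log4K$ | $\lceil\log d\rceil$ |

Divide $D$ into groups $D_1,D_2,D_3$ whose sizes differ by at most one. Put $T_a=3T\,\#D_a/\#D$, so that $|T_a-T|\le1$, and put $g=\lfloor\sqrt d\rfloor$. For $R\subset Q$ let

$$y_l(R)=\log\frac{\ell_l(Q)}{\ell_l(R)},\qquad\lambda_a(R)=\sum_{l\in D_a}y_l(R).$$

Let $w$ be a word over $\{1,2,3\}$, of length $|w|$. Its *position* $j(w)\in\mathbf Z^3$ is its vector of letter counts. We put $\operatorname{dev}(w)=\max_aj_a(w)-\min_aj_a(w)$.

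A *state* is a pair $(R,w)$, together with the splits that led to it. The initial state is $(Q,\emptyset)$. For $a\in\{1,2,3\}$, *move $a$* partitions $R$, and each piece with the word $wa$ is a successor state.

Each move has a *target* direction $t$ and a set $V$ of *tracked* directions.

- In case (A), $t$ minimizes $y_l(R)$ over $D_a$, and $V=\{t\}$.
- In case (B), $V=\{1,\dots,k\}$, and $t\in V$ is congruent to $|w|+1$ modulo $k$.

The *candidates* at a rectangle are the $g$ directions in $D_a\setminus V$ with the smallest current $y_l$. Ties are always broken by index. An *auxiliary split* divides a rectangle in a candidate direction, at a relative position in $[1/3,2/3]$. The move has three stages.

1. Make auxiliary splits of every piece until it has $\lambda_a\ge(j_a(w)+1)T_a$.
2. Make one more auxiliary split of every piece.
3. Divide every piece in direction $t$ into slabs of relative widths in $[1/(4K),3/(2K)]$.

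Stages 2 and 3 are omitted when $H\le|w|<H+m$. When $|w|<H$ the move is deterministic: it uses the first candidate, midpoints, and $K$ equal slabs. The other moves are specified in Step 3.

At every state, $\lambda_a-j_aT_a$ lies in $[0,\log36K]$ in case (A) and in $[0,\log9]$ in case (B). Hence Stage 1 is never empty. It multiplies the volume by at most $100K/d$ in case (A), and by at most $e^{4-T}$ in case (B).

We only make moves from states with $\operatorname{dev}(w)<H$. A rectangle met in the first $J$ such moves has volume at least $|Q|e^{-JT'-C_1H}$, where $C_1$ does not depend on $J$. Choose

$$J=\big\lfloor\{\log(n|Q|)-(C_1+1)H\}/T'\big\rfloor.$$

Then $H+m\le J\le\log n$, and all these rectangles satisfy $n|R|\ge e^H$.

**Lemma 1** *A state with $|w|=J$ and $\operatorname{dev}(w)<H$ satisfies the first bound in (5).*

*Proof.* In case (B), $y_l\ge(J/k-C)\log(2K/3)$ for $l\le k$. The ratio $\log(2K/3)/(kT')$ tends to $1/\max(k,2)$ as $K\to\infty$, so it exceeds $\zeta$ for large $K$.

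In case (A) fix a group $D_a$. A split in this group raises one of its $g+1$ smallest $y_l$ by at most $\log4K$. So the largest $y_l$ in the group never exceeds the $(g+1)$th smallest by more than $\log4K$. After $j$ moves of type $a$ the average of these $y_l$ is at least $3Tj/d$. Therefore

$$S_j=\sum_{l\in D_a}(3Tj/d-\log4K-y_l)_+$$

has at most $g$ nonzero terms. Each move raises the smallest $y_l$ by at least $\log(2K/3)\ge1$, and $3Tg/d\le1$. Thus

$$S_{j+1}\le S_j-\min(1,S_j/g)+1,$$

and $S_j\le g+1$ by induction. Since $j_a(w)\ge J/3-H$, we get $y_l\ge JT/d-CH$. □

**Step 3.** *(Fair moves.)* A division of a rectangle $R$ is *fair* if every piece $R'$ has $n_{R'}/F(R')=n_R/F(R)$. We give a condition under which all splits in a move can be made fair.

Identify $R$ affinely with the unit cube, and let $U=[0,1)^V$. For a rectangle $B\subset U$, let $R[B]$ be the part of $R$ whose tracked coordinates lie in $B$. For $l\notin V$, let $R[B,l,u]$ be the part of $R[B]$ whose $l$th relative coordinate is less than $u$. With $f_Q=\inf_Qf$, put

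$$Y_R(B)=\frac{\nu(R[B])}{\sqrt{nf_Q|R|}},\qquad Z_{R,l}(u,B)=\frac{\nu(R[B,l,u])}{\sqrt{nf_Q|R|}}-uY_R(B).$$

Put also

$$\omega(x)=\sqrt{x\log(e/x)},\qquad\tau=e^{-(\log d)^2},\qquad\Psi(B)=\int_B2\pi K^2\cos(2\pi Kx_t)\,dx.$$

The function $\omega$ is increasing and concave on $[0,1]$.

For white noise $W$ on a unit cube, the supremum of $|W(B)|/\omega(|B|)$ over all rectangles is almost surely finite (Orey and Pruitt 1973). Choose $\Gamma_0$ so that, in dimension $\#V+1$, this supremum is at most $\Gamma_0/2$ with positive probability. Put $\Gamma=2\Gamma_0+3$. This constant depends only on $\#V$.

**Definition 2** *A rectangle $R$ is typical, for given $V$, $t$ and candidates, if the following hold.*

*(T1) $|Y_R(B)|\le d^{1/4}\omega(|B|)+\tau$ for all $B$.*

*(T2) For each $\iota\in\{0,1\}$ there is a candidate $l$ with $Z_{R,l}(1/3,U)\ge1$, $Z_{R,l}(2/3,U)\le-1$, and*

$$|Z_{R,l}(u,B)-\iota\Psi(B)|\le\Gamma\omega(|B|)+\tau\qquad\text{for all }B\text{ and all }u\in[1/3,2/3].$$

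We call such a candidate *quiet* if $\iota=0$ and *oscillating* if $\iota=1$. Quiet splits dilute the existing fluctuations of the counts. An oscillating split then creates many fair split points in the target direction.

To see how fair splits arise, let $R$ be typical. Let $R_u$ be its part below relative position $u$ in some direction, and put

$$\Delta(u)=n_{R_u}-n_RF(R_u)/F(R),\qquad b(u)=\frac{\nu(R_u)-u\nu(R)}{\sqrt{nf_Q|R|}}.$$

We have $|F(R_u)/F(R)-u|\le1/\log n$. By (T1), $\Delta/\sqrt{nf_Q|R|}$ therefore differs from $b$ by less than one. The function $\Delta$ is left continuous and jumps only upwards, so it cannot pass from positive to negative values without vanishing. Consequently,

$$b(u_1)\ge1,\quad b(u_2)\le-1,\quad u_1<u_2\quad\Longrightarrow\quad\text{there is a fair split in }(u_1,u_2).\tag{6}$$

For $|w|\ge H$, Stage 1 uses the first quiet candidate and Stage 2 uses the first oscillating candidate. Both split at the leftmost fair position in $[1/3,2/3]$, which exists by (6). The move is *obstructed* if, in any stage, a rectangle that is to be divided is not typical.

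**Lemma 2** *Suppose that a state with $|w|\ge H+m$ was reached by unobstructed moves, and that its move $a$ is not obstructed. Then Stage 3 of that move can be made fair.*

*Proof.* Let $R$ be a piece at the end of Stage 2. Let $R^\circ$ be its ancestor state with word length $|w|-m$. Let $R^1,R^2,\dots$ be the ancestors of $R$, back to $R^\circ$, at which an auxiliary split was made, listed from the most recent. Write $Z^i(\cdot)$ for $Z_{R^i,l}(u,\cdot)$ at the direction and position used.

Let $\beta_i$ be the ratio of the volumes of the projections of $R$ and $R^i$ on the tracked coordinates. Let $\alpha_i$ be the same ratio for the other coordinates. Define $\alpha_\circ,\beta_\circ$ likewise.

Consider the marginal of $\nu$ on the tracked coordinates of a rectangle, divided by the volume of its projection on the other coordinates. A split in a tracked direction only restricts this measure. An auxiliary split changes it, in the normalization of the parent, from $Y$ to $Y+Z/u$ or to $Y-Z/(1-u)$. Telescoping gives

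$$Y_R(B)=\sqrt{\alpha_\circ/\beta_\circ}\;Y_{R^\circ}(B^\circ)+\sum_i\varepsilon_i\sqrt{\alpha_i/\beta_i}\;Z^i(B^i),\qquad|\varepsilon_i|\le3.\tag{7}$$

Here $B^i$ is $B$ written in the relative coordinates of $R^i$, so that $|B^i|\le\beta_i$, and similarly for $B^\circ$. We have $\beta_1=1$, $|\varepsilon_1|=1/\alpha_1$, and

$$\alpha_i\le(2/3)^i,\qquad\beta_i\ge(4K)^{-\min(i,m)},\qquad\alpha_\circ\le100K/d,\qquad\beta_\circ\ge(4K)^{-m}.$$

In the target direction, $b(v)=Y_R(\{x_t<v\})-vY_R(U)$. We insert (7) and separate each $Z^i$ into its $\Psi$-part and a remainder, as in (T2). The $\Psi$-part of $Z^1$ contributes $\pm\alpha_1^{-1/2}K\sin(2\pi Kv)$. There are three other contributions.

*The initial term.* By (T1) it contributes at most

$$2\sqrt{\alpha_\circ}\,\Big\{d^{1/4}\sqrt{1+m\log4K}+\tau(4K)^{m/2}\Big\},$$

which tends to zero as $d\to\infty$.

*The remainders.* By (T2) they contribute at most

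$$6\sum_{i\ge1}(2/3)^{i/2}\Big\{\Gamma\sqrt{1+i\log4K}+\tau(4K)^{m/2}\Big\}.$$

This is at most $K/2$ when $K$, and then $d$, are large.

*Earlier oscillating splits.* If such a split had a different target, its $\Psi$ is a product measure that is uniform in direction $t$. It then contributes zero to $b$. Earlier splits with the same target occur only in case (B), exactly $qk$ moves earlier for some $q\ge1$. The volume reductions in Stages 1 and 3 give

$$\alpha_i\beta_i=|R|/|R^i|\le(100K)^{-2q}.$$

For $k=1$ this uses the term $\log K$ in $T$. Since $|\Psi(B^i)|\le2\pi K^2\beta_i$, these splits contribute at most $12\pi K^2\sum_{q\ge1}(100K)^{-q}\le0.4K$.

Thus $b$ is uniformly within $K$ of $\pm\alpha_1^{-1/2}K\sin(2\pi Kv)$, where $\alpha_1^{-1/2}>1.2$. Since $K\ge5$, (6) gives a fair split between each maximum of this sine wave and the next minimum. The resulting slabs have relative widths in $[1/(4K),3/(2K)]$. □

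**Step 4.** *(Avoiding the obstructions.)* Define *lost* states by backward induction on $|w|\le J$. A state is lost if one of the following holds.

- (L1) $\operatorname{dev}(w)\ge H$.
- (L2) Condition (L1) fails, $H\le|w|<J$, and one of the three moves is obstructed.
- (L3) Conditions (L1) and (L2) fail, $|w|<J$, and each of the three moves has a lost successor.

We prove that

$$P(\text{the initial state is lost})\le n^{-4}.\tag{8}$$

A *ternary tree* is a finite nonempty set of words, closed under taking prefixes, in which every word has either all three one-letter extensions or none. Words of the second kind are leaves. The height of the tree is the greatest length of a word.

**Lemma 3** *There is an absolute constant $C_0$ with the following property. Let $h\ge2$, and let $\mathcal W$ be a ternary tree whose leaves have length at least $h$. Then there is a set $S$ of leaves, with distinct positions and with $\operatorname{dev}<h$, such that $\#S\ge(h/C_0)^{3/2}$ and the paths from the root to $S$ together contain at most $\operatorname{height}(\mathcal W)+C_0\#S$ edges.*

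Put $\delta=\tau^5$ and $\rho(R,R')=|R\cap R'|/\sqrt{|R||R'|}$.

**Lemma 4** *There is $c_2>0$, depending only on $K$ and $\#V$, such that the following holds for large $d$ and then large $n$. Let $R_1,\dots,R_M\subset Q$ be fixed rectangles, each with given tracked directions, target and $g$ candidates. Assume that $M\le(1+\log n)^3$, and that $n|R_i|\ge e^H$ and $\sum_{i'\ne i}\rho(R_i,R_{i'})\le\delta$ for every $i$. Consider the event that every $R_i$ contains a rectangle which is not typical and whose sides are at least $1-\delta$ times those of $R_i$. In the Poisson model its probability is at most $\exp(-c_2\sqrt d\,M)$.*

The lemmas are proved in Appendices A and B.

Suppose that the initial state is lost. At each state of type (L3) choose one lost successor for each move. This gives a ternary tree of height at most $J$, whose leaves have type (L1) or (L2) and length at least $H$. Lemma 3 gives a set $S$ of leaves of type (L2) with

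$$\log n\le\#S\le(1+\log n)^3.$$

They are joined to the root by at most $(C_0+1)\#S$ moves.

*Separation.* Let $q=\lceil(\log d)^2\rceil$. Keep $M\ge\#S/q^3$ members of $S$ whose positions are congruent modulo $q$. For each of them choose a rectangle that obstructs one of its moves. At position $j$ this rectangle has $j_aT_a\le\lambda_a\le(j_a+2)T_a$ for all $a$. For any two rectangles,

$$\rho(R,R')\le\exp\Big\{-\frac12\sum_l|y_l(R)-y_l(R')|\Big\}\le\exp\Big\{-\frac12\sum_a|\lambda_a(R)-\lambda_a(R')|\Big\}.\tag{9}$$

Since $T_a\ge15$, this is at most $\tau^{7\|z\|_1}$ when the positions differ by $qz$.

*Rounding.* Use coordinates in which $Q$ is the unit cube. Round a side of length $\ell$ outwards to the grid whose mesh is the power of two in $(\delta\ell/4,\delta\ell/2]$. This lengthens the side by a factor of at most $1+\delta$. Rounding all sides at most doubles the bound (9). Thus the $M$ rounded rectangles satisfy the hypotheses of Lemma 4, and the event of that lemma occurs for them.

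*Counting.* In this paragraph $C$ is absolute, provided that $d$ is large in terms of $K$. A path through one move has at most $C\log d$ divisions. So the chains of rectangles leading from $Q$ to the $M$ chosen ones form a tree with at most $CM(\log d)^7$ edges. We include one extra edge at the start of each move.

Label each vertex with its meshes, its rounded sides, the ranking of its $y_l$, and the current pair $(a,t)$. The label determines $V$ and the candidates. Along an edge at most one side changes, and it shrinks by a factor of at most $4K$. Given the previous label, there are at most $Cd^3(K/\delta)^3\le\exp\{C(\log d)^2\}$ choices for the next.

There are at most $4^E$ rooted plane trees with $E$ edges, and $2^{E+1}$ ways to mark their vertices. Hence the rounded rectangles, with their directions, belong to a deterministic list of at most $\exp\{CM(\log d)^9\}$ configurations.

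We apply Lemma 4 to the members of this list that satisfy its hypotheses. By (2), the probability in (8) is at most

$$e\sqrt n\sum_{M\ge(\log n)/q^3}\exp\big\{CM(\log d)^9-c_2\sqrt d\,M\big\}\le n^{-4}$$

for large $d$. In case (A), $K$ is absolute and $\#V=1$, so the required lower bound on $d$ is absolute.

**Step 5.** *(Conclusion.)* If the initial state is not lost, choose at every state a move with no lost successor. After $J$ moves we have a tree partition of $Q$, and Lemma 1 gives the first bound in (5).

All divisions after the first $H$ moves are fair. So each final cell has the same ratio $n_R/(nF(R))$ as its ancestor state with word length $H$. These ancestors belong to a deterministic family of at most $e^{CH}$ rectangles, each of volume at least $|Q|e^{-CH}$. Bernstein's inequality gives the second bound in (5) for all of them, with probability at least $1-n^{-4}$. This proves Proposition 1 and Theorem 2. □

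# References

Akakpo, N. (2012), 'Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection', *Math. Methods Statist.* **21**, 1–28.

Angel, O., Holroyd, A. E., Kozma, G., Wästlund, J. and Winkler, P. (2014), 'The phase transition for dyadic tilings', *Trans. Amer. Math. Soc.* **366**, 1029–1046.

Barron, A., Birgé, L. and Massart, P. (1999), 'Risk bounds for model selection via penalization', *Probab. Theory Relat. Fields* **113**, 301–413.

Donoho, D. L. (1997), 'CART and best-ortho-basis: A connection', *Ann. Statist.* **25**, 1870–1911.

Hoffman, C., Holroyd, A. E. and Peres, Y. (2006), 'A stable marriage of Poisson and Lebesgue', *Ann. Probab.* **34**, 1241–1272.

Holroyd, A. E. and Martin, J. B. (2015), 'Poisson allocations with bounded connected cells', *Electron. Commun. Probab.* **20**, 1–8.

Klemelä, J. (2006), 'Density estimation with multivariate histograms and best basis selection', manuscript, University of Mannheim.

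Lugosi, G. and Nobel, A. (1996), 'Consistency of data-driven histogram methods for density estimation and classification', *Ann. Statist.* **24**, 687–706.

Orey, S. and Pruitt, W. E. (1973), 'Sample functions of the $N$-parameter Wiener process', *Ann. Probab.* **1**, 138–163.

Reynaud-Bouret, P. (2003), 'Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities', *Probab. Theory Relat. Fields* **126**, 103–153.

Scott, D. W. (1992), *Multivariate Density Estimation*, Wiley, New York.

Tan, Y. S., Agarwal, A. and Yu, B. (2021), 'A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds', arXiv:2110.09626.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026), 'On the statistical optimality of optimal decision trees', arXiv:2603.05340.

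# A Proof of Lemma 3

Fix an integer $p$ with $p^2/4096\ge(5p)^{3/2}$, and put $C_0=25p$. If $2\le h<25p$, follow the word $123123\cdots$ until it reaches a leaf. This leaf has $\operatorname{dev}\le1$ and forms a suitable set $S$. For $h\ge25p$ we use induction, passing to a coarser tree with $h'=h/(5p)\ge5$.

**Steering.** Let $X$ be the set of positions of the words of length $p$, so that $\#X\ge p^2/2$. For $v\in\mathcal W$ let

$$X(v)=\{j(z):|z|=p,\ vz\in\mathcal W\}.$$

Call $v$ *wide* if $\#X(v)\ge\#X/2$. Call $v$ *crowded* if the leaves $vz$ with $|z|\le5p$ have more than $\#X/4$ distinct positions.

We claim that if $v$ is wide and not crowded, and $u$ is any word of length $3p$, then there is a word $z$ of length $p$ such that $vzu$ belongs to $\mathcal W$ and is wide.

For each $x\in X(v)$ choose $z_x$ with position $x$ and $vz_x\in\mathcal W$. For each $y\in X$ choose any word $z'_y$ with position $y$. Fix $y$. The paths from $vz_x$ to $vz_xuz'_y$, for different $x$, are translates of each other that start at the same level. So they have no position in common.

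A path that exits $\mathcal W$ passes through a leaf. Hence at most $\#X/4\le\#X(v)/2$ of these paths exit $\mathcal W$. Averaging over $y$, we find an $x$ such that $vz_xuz'_y\in\mathcal W$ for at least half of the $y$. This proves the claim.

**The coarse tree.** Define $\Lambda j=j+(j_1+j_2+j_3)(1,1,1)$. We construct a ternary tree $\mathcal W'$, wide words $\pi(w)\in\mathcal W$, and offsets $x(w)\in X$ for $w\in\mathcal W'$, such that

$$j(\pi(w))=p\Lambda j(w)+x(w)-x(\emptyset).\tag{10}$$

The root of $\mathcal W$ is wide, because $h\ge p$. Let $\pi(\emptyset)=\emptyset$ and choose any $x(\emptyset)\in X$.

If $\pi(w)$ is crowded, make $w$ a leaf. Otherwise, for each letter $a$, the vector $p\Lambda e_a-x(w)$ is nonnegative and has sum $3p$. Apply the claim to a word $u$ with this position, and set $\pi(wa)=\pi(w)zu$ and $x(wa)=j(z)$. This preserves (10).

We have $|\pi(w)|=4p|w|$. Thus $\mathcal W'$ is finite, and $4p\operatorname{height}(\mathcal W')\le\operatorname{height}(\mathcal W)$. Its leaves have length at least $(h-5p)/(4p)\ge h'$. Let $S'$ be the set that the induction hypothesis gives for $\mathcal W'$ and $h'$.

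**Lifting.** Keep at least $\#S'/512$ members of $S'$ whose positions are congruent modulo $8$. For each kept $w$, choose more than $\#X/4$ leaves of $\mathcal W$ with distinct positions, within $5p$ steps below $\pi(w)$. Let $S$ consist of all these leaves. By (10), those below $\pi(w)$ have positions in

$$p\Lambda j(w)-x(\emptyset)+[0,6p]^3.$$

The inverse of $\Lambda$ has norm $5/4$ on $\ell_\infty$, and $6\cdot5/4<8$. So these sets are disjoint for different kept $w$, and the positions in $S$ are distinct. Every member of $S$ has $\operatorname{dev}<ph'+7p\le h$. Also

$$\#S\ge\frac{p^2}{4096}\,\#S'\ge(5p)^{3/2}(h'/C_0)^{3/2}=(h/C_0)^{3/2}.$$

In particular $\#S\ge8p\,\#S'$. The number of edges on the paths to $S$ is therefore at most

$$4p\{\operatorname{height}(\mathcal W')+C_0\#S'\}+5p\,\#S\le\operatorname{height}(\mathcal W)+C_0\#S.\qquad\square$$

# B Proof of Lemma 4

We use two standard bounds for a centered Poisson measure $\nu$ with finite intensity measure $\mu$. In both, $C$ is absolute. First, for a measurable set $O\subset\mathbf R^d$,

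$$E\sup_B|\nu(B\cap O)|\le C\sqrt{d\,\mu(O)},\tag{11}$$

where $B$ ranges over all rectangles. This is the maximal inequality for VC classes, applied conditionally on the number of points in $O$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

Second, let $\xi=\sup_\psi|\int\psi\,d\nu|$ over a countable class with $|\psi|\le b$ and $\int\psi^2d\mu\le v$. Then, for $x>0$,

$$P\{\xi>C(E\xi+\sqrt{vx}+bx)\}\le e^{-x}.\tag{12}$$

See Reynaud-Bouret (2003, Corollary 2).

## B.1 Independent copies

Order the $R_i$ by increasing volume. Let $O_i$ consist of the points of $R_i$ that lie in an earlier rectangle, or that are within relative distance $\delta$ of a face of $R_i$. For $i'<i$ we have $|R_i\cap R_{i'}|\le\rho(R_i,R_{i'})|R_i|$. Hence

$$|O_i|\le(2d+1)\delta|R_i|\le\tau^4|R_i|.$$

Let $\nu_i$ equal $\nu$ on $R_i\setminus O_i$, and a fresh independent copy of $\nu$ on $O_i$. The sets $R_i\setminus O_i$ are disjoint, so the $\nu_i$ are independent. Define $Y_i$ and $Z_{i,l}$ from $\nu_i$ and $R_i$, as in Step 3.

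Call $i$ *good* if the following hold.

- $|Y_i(B)|\le d^{1/4}\omega(|B|)+\tau/2$ for all $B$.
- For each $\iota\in\{0,1\}$ some candidate $l$ has $Z_{i,l}(u,U)\ge2$ for $u\in[1/4,2/5]$, has $Z_{i,l}(u,U)\le-2$ for $u\in[3/5,3/4]$, and satisfies the last inequality of (T2) for all $u\in[1/4,3/4]$, with $\tau/2$ in place of $\tau$.

We show that, with $c$ depending only on $K$ and $\#V$,

$$P(i\text{ is not good})\le e^{-c\sqrt d}.\tag{13}$$

Fix $d$ and let $n\to\infty$. We have $n|R_i|\ge e^H$, and $f/f_Q\to1$ uniformly on $Q$. By Donsker's theorem for rectangles, the normalized $\nu_i$ converges to white noise $W$ on the unit cube. This holds along any admissible sequence of rectangles and densities, so the bounds below are uniform.

In the limit, the processes $Z_l$ for different candidates are independent. Indeed, they integrate $W$ against the functions $1_B(x_V)(1_{\{x_l<u\}}-u)$, which are orthogonal for different $l$. By the choice of $\Gamma_0$, each process satisfies $|Z_l(u,B)|\le\Gamma_0\omega(|B|)$ for all $u,B$ with positive probability.

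Take Lipschitz functions $\chi,\varphi$ on $[0,1]$ that vanish at both ends. Let $\chi=1$ on $[1/4,3/4]$. Let $|\varphi|\le\Gamma_0+3$, with $\varphi=\Gamma_0+3$ on $[1/4,2/5]$ and $\varphi=-(\Gamma_0+3)$ on $[3/5,3/4]$. Adding the bounded function

$$\iota\chi'(x_l)\,2\pi K^2\cos(2\pi Kx_t)+\varphi'(x_l)$$

to $W$ shifts $Z_l(u,B)$ by $\iota\chi(u)\Psi(B)+\varphi(u)|B|$.

By the Cameron–Martin theorem, a given candidate therefore meets its requirements with probability at least some $p_0>0$ that depends only on $K$ and $\#V$. It even meets them with $3$ in place of $2$ and $0$ in place of $\tau/2$. By Fernique's theorem, the bound $|Y(B)|\le d^{1/4}\omega(|B|)$ for all $B$ fails with probability at most $Ce^{-c\sqrt d}$.

These stronger conditions lie in the interior of the good event, for the uniform norm. The portmanteau theorem now bounds the upper limit of $P(i\text{ is not good})$ by $2(1-p_0)^g+Ce^{-c\sqrt d}$. This proves (13).

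## B.2 The error of the replacement

Put

$$e_i=\frac{\sup_B|\nu(B\cap O_i)|+\sup_B|\nu_i(B\cap O_i)|}{\sqrt{nf_Q|R_i|}},$$

where $B$ ranges over the rectangles of $\mathbf R^d$. Suppose that $i$ is good and $e_i\le\tau/10$. We check that every $R\subset R_i$ whose sides are at least $1-\delta$ times those of $R_i$ is then typical.

Outside $O_i$, the sets $R[B]$ and $R[B,l,u]$ agree with sets $R_i[B']$ and $R_i[B',l,u']$. Here $u'$ and the endpoints of $B'$ are within $\delta$ of $u$ and the endpoints of $B$. We may take $B'=U$ when $B=U$. With $\kappa=\sqrt{|R_i|/|R|}\in[1,1+d\delta]$,

$$|Y_R(B)/\kappa-Y_i(B')|\le e_i,\qquad|Z_{R,l}(u,B)/\kappa-Z_{i,l}(u',B')|\le2e_i+\delta|Y_i(B')|.$$

Moreover,

$$|\Psi(B)-\Psi(B')|\le4\pi K^2d\delta,\qquad|\omega(|B|)-\omega(|B'|)|\le\omega(2d\delta).$$

The values of $Y_i$, and of the relevant $Z_{i,l}$, are at most $d$ in absolute value. Since $\delta=\tau^5$, the total error in each condition is at most $\tau/5+o(\tau)$ as $d\to\infty$. So (T1) and (T2) hold.

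It remains to bound $\sum_ie_i=\xi+\xi'$, where $\xi$ collects the terms with $\nu$ and $\xi'$ those with $\nu_i$. The variable $\xi$ is the supremum of $|\int\psi\,d\nu|$ over the functions

$$\psi=\sum_{i=1}^M\pm\frac{1_{B_i\cap O_i}}{\sqrt{nf_Q|R_i|}},$$

and the $B_i$ may be taken to have rational endpoints. By (11), $E\xi\le CM\sqrt d\,\tau^2$. In (12) we may take $b=2Me^{-H/2}$ and

$$v=2\sum_{i,i'}\frac{|O_i\cap O_{i'}|}{\sqrt{|R_i||R_{i'}|}}\le2M(\tau^4+\delta)\le4M\tau^4.$$

Take $x=dM$, and note that $Me^{-H/2}\to0$ as $n\to\infty$. For large $d$, and then large $n$, we obtain $P(\xi>M\tau/40)\le e^{-dM}$. The same argument, on the disjoint union of the $O_i$, applies to $\xi'$.

On the event of Lemma 4, either at least $M/2$ indices are not good, or $\sum_ie_i>M\tau/20$. By independence and (13), the probability of that event is at most

$$2^Me^{-c\sqrt d\,M/2}+2e^{-dM}\le e^{-c_2\sqrt d\,M}.\qquad\square$$
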